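# A Randomized Branch and Bound Method with Best-First Cost and Depth-First Memory, up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Best-first branch and bound solves few subproblems but may store very many. Depth-first search stores few but may solve very many. We show that both advantages can be had together. Take any binary branching scheme with monotone lower bounds, repeatable bounding operations and a known depth bound $h$, and suppose that best-first search solves $N$ subproblems. We give a randomized rule that always reaches the same stopping criterion, solves $O(N)$ subproblems in expectation, repetitions included, and never stores more than $O(h)$. The constants are absolute but large. For minimizing a product of two positive convex functions to relative precision $\varepsilon$, the storage becomes logarithmic in $1/\varepsilon$, whereas the best-first rule can need order $\varepsilon^{-1/2}$.

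**Keywords:** Global optimization, branch and bound, node selection, linear-space search, multiplicative programming

## 1 Introduction

Our starting point is the problem

$$(SP_D)\qquad \min\ f_1(x)f_2(x)\quad\text{s.t.}\quad x\in D,$$

where $D$ is compact and convex, and $f_1,f_2$ are finite convex functions that are positive on $D$. Wu, Gao and Ouyang [10] solve it by subdividing triangles in the outcome plane. Each subdivision costs one convex program, and the triangle with the least lower bound is taken first. Their tables report both the work done and the largest number of subproblems stored. The latter was 1 in all their tests, but Section 5 shows that it can be of order $\varepsilon^{-1/2}$. This raises a question about branch and bound in general: can one selection rule be guaranteed to keep both quantities small?

Let $N$ be the number of subproblems that best-first search solves. For exact optimization this number is, apart from ties, unavoidable. Let $h$ bound the depth of the tree, so that depth-first search stores $O(h)$ subproblems. Several rules are known that work within this memory.

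Iterative deepening and recursive best-first search, due to Korf [6, 7], can cost order $N^2$. Karp, Saks and Wigderson [5] obtained $N\exp(O(\sqrt{\log N}))$. Borst, Dadush, Huiberts and Kashaev [1] reduced the expected cost to $O(N\log^3N)$, the best published bound in terms of $N$ alone that we know. These two works allow a subproblem to be turned back into its parent, and in that model they need only polylogarithmic memory and no depth bound. Orseau, Lelis and Lattimore [9] and Helmert et al. [4] search over the numerical values of the bounds. This costs $O(N\log C^*)$ for positive integer bounds and optimal value $C^*$. Mahanti et al. [8] showed that rules which keep to best-first order cannot in general achieve $O(N)$ with small memory.

This article removes the logarithmic factors. For binary trees with monotone bounds, repeatable bounding operations and known $h$, we achieve **expected cost $O(N)$ with worst-case memory $O(h)$** (Theorem 8). Nodes are selected by comparing bounds, and $N$ need not be known. We also show that a single stored subproblem suffices for expected cost $O(N+h^3)$, if it can be turned back into its parent and $O(h^2)$ bounds and node addresses are kept.

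Doubling a budget, and testing a bound by a truncated depth-first search, are taken from [1, 4, 5]. Solving one random subproblem in order to eliminate others is used in [1] and by Chan [2]. The new ingredients are a potential argument that handles subproblems in batches with no logarithmic loss, and a recursion whose memory halves at each level.

Section 2 reduces the search to approximate selection. Section 3 develops two operations on the tree. Section 4 gives the algorithm and its analysis. Section 5 treats $(SP_D)$ and proves a lower bound, and Section 6 concludes.

## 2 Reduction to a selection problem

Let $T$ be a rooted tree of depth at most $h$ in which every node has at most two children. We may assume that $h$ is a power of two. Each node $v$ is a subproblem with a lower bound $\mu(v)$, and $\mu$ does not decrease from parent to child.

An *evaluation* of a stored node $v$ returns its children, their bounds, and the value $\gamma(v)$ of a feasible solution, or $\gamma(v)=\infty$ if none is found. Repeating an evaluation gives the same answer and is charged again. *Cost* means the number of evaluations.

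The *address* of a node is the binary string describing its path from the root. Its *key* is the pair consisting of its bound and its address. Keys are ordered lexicographically, with a string preceding its extensions. Thus they are distinct and increase along paths. Memory is counted in *records*. A record holds a node with its key, a key alone, or an integer of $O(h)$ bits. Algorithms may draw uniform random integers. All constants in $O(\cdot)$ are absolute.

Fix $\varepsilon\in[0,1)$. The search may stop once a set $X$ of evaluated nodes satisfies

$$(1-\varepsilon)\min_{v\in X}\gamma(v)\ \le\ \min_{v\in T\setminus X}\mu(v),\tag{1}$$

where $\min\emptyset=\infty$. Best-first search evaluates nodes in increasing order of key. Let $N\ge1$ be the number of evaluations it makes until (1) holds.

A *heap* is a connected set of nodes of $T$, and its top node is its *root*. A *forest* is a family of disjoint heaps, identified with their union. For a forest $F$ and a key $\theta$, or $\theta=\pm\infty$, let $F[\theta]$ be the set of nodes of $F$ with key at most $\theta$.

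For every heap used below, stored data will tell whether a newly generated child belongs to it. Given the roots, we can therefore *traverse* $F[\theta]$ depth first at cost $|F[\theta]|$, using a stack of $O(h)$ records. A traversal can be interrupted after any number of nodes.

Let $\kappa_n(F)$ be the $n$-th smallest key in $F$, or $\infty$ if $|F|<n$. We call $\theta$ an *$n$-threshold* of $F$ if

$$\theta\ge\kappa_n(F)\qquad\text{and}\qquad |F[\theta]|\le 2n .$$

**Theorem 1** Let $\theta$ be an $n$-threshold of $T$. Then (1) can be tested for $X=T[\theta]$ at cost at most $2n$, and it holds if $n\ge N$.

**Proof** The right side of (1), if finite, is attained at a child of a node of $X$. So one traversal finds both sides. If $n\ge N$, then $X$ contains the $N$ nodes with the smallest keys, and enlarging a set preserves (1). □

It remains to find $n$-thresholds at expected cost $O(n)$. We begin with two elementary procedures. Each uses $O(h)$ records besides the roots.

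**Theorem 2** Given $\theta\ge\kappa_n(F)$, an $n$-threshold of $F$ can be found at expected cost $O(|F[\theta]|)$.

**Proof** Count $m=|F[\theta]|$, and stop if $m\le2n$. Otherwise use two traversals to obtain the key $\theta'$ of a uniformly random node of $F[\theta]$ and its rank $m'=|F[\theta']|$. If $n\le m'\le3m/4$, replace $\theta$ by $\theta'$. Repeat.

The rank $m'$ is uniform on $\{1,\dots,m\}$. For $m\ge3$, the interval $[m/2,3m/4]$ contains at least $m/8$ integers. So the expected cost of a replacement is at most $16m$, and these amounts decrease geometrically. □

**Theorem 3** Suppose that $F$ has at most $2n$ roots and every node is fewer than $\ell$ edges below its root. Then an $n$-threshold of $F$ can be found at expected cost $O(\ell n)$.

**Proof** Let $F^{(j)}$ consist of the nodes at most $j$ edges below their roots. Then $\infty$ is an $n$-threshold of $F^{(0)}$. If $\theta$ is an $n$-threshold of $F^{(j)}$, then $\theta\ge\kappa_n(F^{(j+1)})$ and $|F^{(j+1)}[\theta]|\le6n$. Apply Theorem 2 once for each $j$. □

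## 3 Branch and bound method

In this section $k\ge4$, $t\ge1$ and $\ell\ge1$ are powers of two, and

$$q=16kt,\qquad \sigma=2^{11}t=128q/k .\tag{2}$$

### 3.1 Partition of a heap

We partition a heap $H$ by storing some of its nodes, including its root, as *markers*. The *piece* of a marker $v$ consists of the nodes of $H$ whose nearest marked ancestor is $v$, where a node counts as its own ancestor. Each piece is a heap. To traverse it, we skip every child that is a marker.

Let $X$ be a heap contained in a piece $P$ and having the same root. To *cut along $X$*, go through $X$ in postorder. Give each node a weight equal to one plus the weights of its unmarked children in $X$. Mark the node if it is not the root and its weight is at least $t$. This takes one traversal of $X$. Cutting along the empty set does nothing.

**Theorem 4** Fix a set $G\subseteq H$ and put

$$\Psi=\sum_{\text{pieces }P}\max\{|P\cap G|-t,\ 0\}.$$

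Adding markers never increases $\Psi$. Cutting along a nonempty $X$ adds fewer than $|X|/t$ markers. If $X\subseteq G$, it lowers $\Psi$ by at least $|X|/2-2t$.

**Proof** The first claim holds because $g\mapsto\max\{g-t,0\}$ is superadditive for $g\ge0$.

Suppose the cut adds $c$ markers. They divide $X$ into $c+1$ nonempty parts. Each has at most $2t-1$ nodes, and the $c$ parts not containing the root have at least $t$. Hence

$$ct<|X|<2t(c+1).$$

Let $X\subseteq G$ and $g=|P\cap G|$. Before the cut, $P$ contributes at least $g-t$ to $\Psi$. Afterwards $c$ of the resulting pieces contain at least $t$ nodes of $G$ each, so the total contribution is at most $g-ct$. The decrease is at least $(c-1)t\ge|X|/2-2t$. □

### 3.2 Finding a common threshold for several pieces

Let $F$ be a forest of at most $k$ pieces. Let $F^0$ consist of its nodes fewer than $\ell$ edges below their roots. Call the nodes of $F$ exactly $\ell$ edges below their roots *candidates*. For a candidate $w$, let $F_w$ be the heap formed by $w$ and its descendants in its piece. Put

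$$m_w(\theta)=|F_w[\theta]|,\qquad a(s,\theta)=\#\{\text{candidates } w: m_w(\theta)>s\}.$$

The next procedure finds a threshold below which $F$ is small, except under a few candidates. It may *request* an $s$-threshold of some $F_w$, and we call $s$ the *size* of the request. Requests will later be answered recursively. The point is that their total size is only $O(q/k)$.

**Procedure PROBE$(F)$**

*step* 1 Find a $q$-threshold $u$ of $F^0$ by Theorem 3. Set $s\leftarrow s_0=\max\{1,\sigma/2^{\ell+4}\}$.

*step* 2 If $s=\sigma$, return $u$ and $E=\{w: m_w(u)>\sigma\}$.

*step* 3 If $a(2s,u)\le4q/s$, go to *step* 5.

*step* 4 Draw $w$ uniformly from $A=\{w:m_w(u)>2s\}$ and request an $s$-threshold $\theta$ of $F_w$. If

$$a(2s,\theta)\le 4q/s\qquad\text{and}\qquad a(s-1,\theta)\ge q/s,\tag{3}$$

set $u\leftarrow\theta$. Otherwise repeat *step* 4.

*step* 5 Set $s\leftarrow2s$ and go to *step* 2.

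**Theorem 5** Let $F'$ be $F$ with the heaps $F_w$, $w\in E$, removed. Whatever correct answers the requests receive, the following hold.

(a) $|E|\le k/16$ and $|F'[u]|=O(\ell q)$.

(b) If $u<\infty$, then $|F'[u]|+\sigma|E|\ge q$.

(c) The expected total size of the requests is at most $512q/k$. The expected cost, excluding requests, is $O(\ell^2q)$.

(d) The procedure uses $O(k)$ records and a traversal stack. The stack is empty whenever a request is made.

**Proof** In *step* 4 we have $m_w(\theta)\le2s<m_w(u)$, so $\theta<u$. Thus $u$ only decreases.

We claim that at every visit to *step* 2,

$$a(0,u)\le 8q/s_0,\qquad a(r,u)\le 8q/r\quad(r=s_0,2s_0,4s_0,\dots,s).\tag{4}$$

A candidate with key at most $u$ is a child of a node of $F^0[u]$, so $a(0,u)\le4q$. Also $a(0,u)\le k2^\ell$. By (2), one of these two bounds gives $a(0,u)\le8q/s_0$, and hence also the case $r=s_0$. Each passage through *steps* 3–5 establishes the next inequality. Lowering $u$ preserves the earlier ones. This proves (4).

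For every integer $m\ge0$,

$$\min\{m,2s+1\}\le s_0\mathbf 1_{m>0}+\sum_{r=s_0,2s_0,4s_0,\dots,s}2r\,\mathbf 1_{m>r}.$$

The sum has at most $\ell+5$ terms. Therefore (4) gives

$$|F^0[u]|+\sum_w\min\{m_w(u),2s+1\}\le10q+16(\ell+5)q=O(\ell q).\tag{5}$$

For $s=\sigma$, (4) gives $|E|\le8q/\sigma=k/16$, and (5) bounds $|F'[u]|$. This proves (a).

For (b), consider the quantity

$$|F^0[u]|+\sum_w\min\{m_w(u),\sigma\}.$$

If $u$ is finite after *step* 1, it is at least $q$. It is also at least $q$ after every change of $u$, by the second condition in (3). At the end it equals $|F'[u]|+\sigma|E|$.

Next we show that each trial in *step* 4 succeeds with probability at least $1/4$. There $4q/s<|A|\le8q/s$.

First order $A$ by $\kappa_{2s+1}(F_w)$. If $m_{w'}(\theta)>2s$, then $w'\in A$ and

$$\kappa_{2s+1}(F_{w'})\le\theta<\kappa_{2s+1}(F_w),$$

so $w'$ precedes the drawn candidate $w$. If $w$ is among the first $\lceil|A|/2\rceil$ members, then $a(2s,\theta)\le|A|/2\le4q/s$. This has probability at least $1/2$.

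Now order $A$ by $\kappa_s(F_w)$. Since $\theta\ge\kappa_s(F_w)$, the candidate $w$ and all its predecessors are counted by $a(s-1,\theta)$. The second condition in (3) can thus fail only if the position of $w$ is less than $|A|/4$. This has probability less than $1/4$. Both conditions therefore hold with probability at least $1/4$.

Each value of $s$ needs at most four trials in expectation. The expected total size of the requests is at most

$$4(s_0+2s_0+\dots+\sigma/2)<4\sigma=512q/k.$$

Counting $A$, finding its member with a given index, testing (3) and listing $E$ each take one traversal, in which every $F_w$ is abandoned after $2s+1$ nodes. By (5), such a traversal costs $O(\ell q)$. In expectation there are $O(\ell)$ of them, and *step* 1 costs $O(\ell q)$. This proves (c).

The set $A$ is never stored, and requests are made between traversals. This proves (d). □

## 4 Algorithm and its convergence

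### 4.1 The algorithm

Each piece carries a *cap*, which is a key or $\pm\infty$. When a piece is subdivided, all its parts inherit its cap. Below, $n$ and $\ell$ are powers of two.

**Algorithm 1: SELECT$(H,n,\ell)$**

*step* 1 If $\ell>h$, return an $n$-threshold found by Theorem 3. Otherwise, if $n<16kh/\ell$, return $\kappa_n(H)$, found by best-first search. Otherwise put $q=n\ell/h$ and define $t,\sigma$ by (2). Start with the single piece $H$, with cap $-\infty$.

*step* 2 Carry out the following *round* $R=2^{17}h/\ell$ times.

1. Let $F$ consist of the $k$ pieces with the smallest caps, or all pieces if there are fewer. Compute $(u,E)=\text{PROBE}(F)$. Answer each request by SELECT$(F_w,s,2\ell)$.
2. Mark the nodes of $E$. For each piece of $F'$ whose cap is below $u$, raise the cap to $u$.
3. Traverse $F'[u]$, stopping after $q$ nodes if there are that many. In each piece, cut along the visited nodes.
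4. For each $w\in E$, cut along the first $8t$ nodes of a traversal of $F_w[u]$.

*step* 3 Let $L$ be the smallest cap. Apply Theorem 2 to $H$ and $L$, and return the result.

A recursive call respects the markers of all enclosing calls, which determine its heap. It discards its own markers when it returns.

**Algorithm 2**

For $n=1,2,4,\dots$, compute $\theta=\text{SELECT}(T,n,1)$ and test (1) for $X=T[\theta]$. When the test succeeds, return the best feasible solution found in $X$.

### 4.2 Convergence and complexity

**Theorem 6** For any power of two $k\ge4$ and any correct answers to the requests, *step* 2 creates $O(kh/\ell)$ markers and ends with

$$L\ge\kappa_n(H),\qquad |H[L]|=O(\ell n).$$

**Proof** By Theorem 4, each $F_w$ with $w\in E$ is cut into at most eight pieces. The heaps $F_w$, $w\in E$, thus give at most $k/2$ pieces in all. The cuts in $F'$ add at most $q/t=16k$ markers. So a round adds fewer than $17k$ markers, which proves the first claim.

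A node whose key is at most the cap of its piece belonged to $F'[u]$ in some round. By Theorem 5(a),

$$|H[L]|=O(R\ell q)=O(\ell n).$$

Put $\tau=\kappa_n(H)$ and call a piece *live* if its cap is less than $\tau$. Live pieces arise only as subsets of live pieces. We must show that none remains at the end. The rounds that begin with a live piece are of three types.

*Type 1: $u<\tau$.* Use Theorem 4 with $G$ the set of nodes of $H$ whose keys are less than $\tau$. Initially $\Psi\le n$. In a round of this type, $u$ is finite and all cuts are along subsets of $G$.

If $|F'[u]|\ge q/2$, the cuts in the at most $k$ pieces of $F'$ lower $\Psi$ by at least

$$q/4-2kt=q/8 .$$

Otherwise Theorem 5(b) gives $|E|>q/(2\sigma)=k/256$. The cut in each $F_w$ lowers $\Psi$ by at least $2t$, so the total decrease is at least

$$kt/128=q/2^{11}.$$

Since $\Psi$ is nonnegative and never increases, the number of these rounds is

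$$R_1\le2^{11}n/q=2^{11}h/\ell .$$

*Type 2: $u\ge\tau$, and $F$ contains fewer than $k$ live pieces.* By the choice of $F$, it contains every live piece. After the round, all live pieces lie in heaps $F_w$, where $w\in E$ is $\ell$ edges below the root of a previously live piece. So the least depth of the root of a live piece grows by at least $\ell$, unless none remains. This depth never decreases and is at most $h$. The number of these rounds is

$$R_2\le h/\ell+1\le2h/\ell .$$

*Type 3: $u\ge\tau$, and $F$ consists of $k$ live pieces.* These are replaced by at most $k/2$ live pieces, because no part of $F'$ stays live. There is one live piece initially, and a round of another type adds at most $17k$. Hence the number $R_3$ of these rounds satisfies

$$(k/2)R_3\le1+17k(R_1+R_2).$$

Altogether,

$$R_1+R_2+R_3\le35(2^{11}+2)h/\ell+1<R .$$

Some round therefore begins without a live piece, and so $L\ge\tau$. □

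**Theorem 7** Let $k=2^{29}$. Then SELECT$(H,n,\ell)$ terminates with probability one and returns an $n$-threshold of $H$, at expected cost $O(\ell^2n)$. A call with $\ell=1$ uses $O(h)$ records on every execution.

**Proof** We use downward induction on $\ell$, beginning with $\ell>h$. Correctness follows from Theorems 2, 3 and 6.

The expected cost of a call, excluding its recursive calls, is at most $C\ell^2n$ for an absolute constant $C$. This is clear for the two exits in *step* 1. In *step* 2, each round costs $O(\ell^2q)$ for PROBE and $O(q)$ for the cuts, and $Rq=O(n)$. *Step* 3 costs $O(\ell n)$.

By Theorem 5(c), the expected total size of all requests is at most

$$R\cdot512q/k=2^{26}n/k=n/8 .$$

Assume that a recursive call of size $s$ has expected cost at most $2C(2\ell)^2s$. This also holds conditionally on the past, since the call uses fresh random choices. The expected total cost is then at most

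$$C\ell^2n+2C(2\ell)^2\,\frac n8=2C\ell^2n,$$

which completes the induction.

The calls in progress at any moment have parameters $\ell=1,2,4,\dots$. A call with $\ell\le h$ holds $O(kh/\ell)$ records apart from its stack. This covers its markers, caps and PROBE data, or its best-first list. By Theorem 5(d), only the innermost call has a nonempty stack. A call with $\ell>h$ is innermost and uses $O(h)$ records. The total is

$$O(h)+O\big(kh(1+\tfrac12+\tfrac14+\cdots)\big)=O(h). \qquad□$$

**Theorem 8 (main theorem)** In the model of Section 2, Algorithm 2 with $k=2^{29}$ terminates with probability one, and (1) holds whenever it terminates. It makes $O(N)$ evaluations in expectation and never holds more than $O(h)$ records.

**Proof** By Theorems 1 and 7, it stops no later than the first power of two $n\ge N$. The stage with parameter $n$ has expected cost $O(n)$, and the parameters sum to less than $4N$. The memory is reused between stages. □

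### 4.3 Storing a single subproblem

Now suppose, as in [1, 5], that only one subproblem exists at a time. A *move* turns it into one of its children or its parent, and evaluates it. Records hold only keys and integers.

**Theorem 9** In this model, (1) can be reached in $O(N+h^3)$ expected moves with $O(h^2)$ records.

**Proof** Run Algorithm 1 with $\ell=1$ and $k=4h$, and answer requests by Theorem 3. Theorem 6 gives correctness and the memory bound. The requests have expected total size $O(n/h)$, so the expected number of evaluations is $O(n)$.

A traversal of $j$ nodes that returns to its root takes at most $2j$ moves. A trip to a stored address takes at most $2h$. Since $\ell=1$, a round makes $O(1)$ traversals of $F$ and $O(1)$ requests in expectation. All traversals within one request start from the same root. Including the cuts, a round thus needs $O(k)$ trips in expectation. Over $O(h)$ rounds, the trips take $O(h^3)$ moves. The best-first exit in *step* 1 also takes $O(h^3)$.

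An $n$-threshold therefore takes $O(n+h^3)$ expected moves. Start Algorithm 2 at $n=h^3$ and sum over the stages. □

## 5 Application and examples

We recall the scheme of [10, Section 3] for $(SP_D)$. Let $z(y)=y_1y_2$ and $0<\varepsilon<1$. A node is a triangle with two efficient outcomes $c,d$ as vertices. Its third vertex $y$ is the intersection of supporting lines through $c$ and $d$. Its bound is

$$\mu=\min\{z(c),z(y),z(d)\},$$

the minimum of the quasi-concave function $z$ on the triangle. The root has vertices $(a_1^0,b_2^0)$, $a^0$ and $(b_1^0,a_2^0)$, where $[a_i^0,b_i^0]$ is the range of $f_i$ on the efficient set.

An evaluation minimizes $(c_2-d_2)f_1+(d_1-c_1)f_2$ over $D$. We assume an exact deterministic solver. It gives an outcome $\bar y$ with a supporting line parallel to $cd$. This line meets $cy$ and $yd$ in points $y'$ and $y''$. The children are the triangles $(c,y',\bar y)$ and $(\bar y,y'',d)$, which cover the efficient arc from $c$ to $d$.

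Put $\gamma=\min\{z(c),z(\bar y),z(d)\}$. A new triangle is discarded if its own vertices satisfy

$$(1-\varepsilon)\min\{z(c),z(d)\}\le\mu .\tag{6}$$

Then (1) certifies relative precision $\varepsilon$. Apart from the treatment of ties, the algorithm of [10] is best-first search on this tree.

**Deduction 1** Let $\rho=b_1^0b_2^0/(a_1^0a_2^0)$. If best-first search on this tree solves $N$ convex programs, then Algorithm 2 reaches the same precision with $O(N)$ convex programs in expectation and $O(\log(2\rho/\varepsilon))$ records.

**Proof** We bound the depth by the classical area argument for the chord rule; see [3]. Rescale the coordinates so that $a^0=(1,1)$. The root then has area at most $\rho$.

Let $\delta$ be the distance from $y$ to $cd$, and let the new supporting line be at distance $\lambda\delta$ from $cd$. The children together have $\lambda(1-\lambda)\le1/4$ times the area of their parent. The angle at $y$ is at least a right angle, so $|c-d|\ge2\delta$ and the area is at least $\delta^2$. At depth $j$ we therefore have

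$$\delta\le2^{-j}\sqrt\rho .$$

Some point of the segment $cd$ is at distance $\delta$ from $y$, and $y\ge(1,1)$. Quasi-concavity gives

$$\min\{z(c),z(d)\}\le(1+\delta)^2z(y).$$

Hence (6) holds once $\delta\le\varepsilon/2$. The depth is at most $\log_2(2\sqrt\rho/\varepsilon)$, and Theorem 8 applies. □

**Example 1** Let $f_1=e^x$, $f_2=e^{-x}$ and $D=[-1,1]$. Each evaluation bisects an interval of $x$. Of the $2^j$ triangles at depth $j\ge1$, the $2^j-2$ inner ones have $\mu=1/\cosh^2(2^{-j})$, and the two outer ones have smaller bounds. Every feasible value is 1.

If $\tanh^2(2^{-j})>\varepsilon$, none of these triangles is discarded. Best-first search then generates all the inner ones before evaluating any of them. It stores $\Omega(\varepsilon^{-1/2})$ triangles, against $O(\log(1/\varepsilon))$ records for Algorithm 2.

The second example shows that the factor lost in Theorem 8 cannot be made $1+o(1)$, even with much more memory.

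**Example 2** Take a complete binary tree of depth $p$, with $K=2^p$ leaves. Attach a path of $2p$ further nodes to each leaf. Let $\mu$ be one plus the depth, and let $\varepsilon=0$. In instance $I_0$, the last node of each path has $\gamma=3p+2$, and all other nodes have $\gamma=\infty$. For $1\le i\le K$, instance $I_i$ differs only in having $\gamma=2p+2$ at the $p$-th node of path $i$.

**Theorem 10** Consider any randomized rule that stores at most $M=o(2^p)$ nodes and stops only when its evaluated nodes satisfy (1). On one of $I_0,\dots,I_K$, its expected cost is at least $(9/8-o(1))N$ as $p\to\infty$.

**Proof** On $I_0$ all nodes must be evaluated, and $N=(2+o(1))Kp$. On $I_i$ all nodes of depth at most $2p$ must be evaluated, and $N=(1+o(1))Kp$ is their number.

Run the rule on $I_0$ until the $p$-th node has been evaluated on exactly $K/2$ paths. Let $\alpha K$ be the number of paths completed by then. With the same random choices, the run on $I_i$ is identical up to this moment for half of the indices $i\ge1$. On those instances it has made at least $\alpha Kp$ unnecessary evaluations. If $\mathbb E\alpha\ge1/4$, some $I_i$ therefore has expected cost at least $N+Kp/8$.

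On $I_0$, at least $(1/2-\alpha)K-M$ of the $K/2$ paths are unfinished and contain no stored node. Their first $p$ nodes must be evaluated again. If $\mathbb E\alpha<1/4$, the expected cost on $I_0$ is at least $N+(K/4-M)p$. Both cases give the claim. □

## 6 Concluding remark

For binary branching with monotone bounds, repeatable evaluations and a known depth bound, we have shown the following.

(1) The cost of best-first search, in expectation, and the memory of depth-first search can be attained together up to absolute constant factors.

(2) If branching can be undone, one subproblem and $O(h^2)$ keys suffice for $O(N+h^3)$ expected moves.

(3) With memory polynomial in the depth, a factor of at least $9/8-o(1)$ in cost is unavoidable in the worst case.

Our constants were chosen to keep the proofs short. They are far too large for direct use, and we make no claim about numerical performance. We leave open the best constant, and whether a deterministic rule can satisfy Theorem 8.
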